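# Distributed source identification for wave equations with an unknown time profile: an adaptive back-and-forth observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave equation starts from rest and is driven by a source $\lambda(t)q(x)$, where $0\ne q\in H^1_0$, $\lambda\in H^1$ and $\lambda(0)=1$. Its Neumann derivative is measured on part of the boundary. Chapouly and Mirrahimi recover $q$ with a back-and-forth observer when $\lambda(t)=\cos(\omega t)$ is known. We add an adaptation law and a reset to their observer, and prove that it converges from every initial guess to a source fitting the data, without knowledge of $\lambda$. If only $\omega$ is unknown and the observation time exceeds the minimal uniqueness time, then $(q,\omega^2)$ is recovered exactly when $q$ radiates at the frequency $\omega$. If $\lambda$ is entirely unknown and the observation time exceeds a time of exact observability, then $q$ is recovered exactly when it radiates at every complex frequency. This last condition is generic, except for a string observed at one end, where it never holds.

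## I. INTRODUCTION

Back-and-forth observers, introduced by Auroux and Blum [1], estimate an initial state by running through one finite record of measurements alternately in both directions of time. Ramdani, Tucsnak and Weiss [2] proved their convergence for exactly observable systems. Haine [3] and Brivadis et al. [4] studied what remains true under weaker observability.

Chapouly and Mirrahimi [5] applied the method to a source problem. Let $\Omega\subset\mathbb R^d$ be a bounded connected smooth domain and $\Gamma$ a nonempty open subset of $\partial\Omega$. Put $U=L^2(\Gamma)$ and $B\psi=-\partial_\nu\psi|_\Gamma$. The system is
$$
\begin{cases}
u_{tt}-\Delta u=\lambda(t)q(x)&\text{in }(0,T)\times\Omega,\\
u=0&\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_t(0)=0,\\
y(t)=Bu(t).
\end{cases}\tag{1}
$$
The main theorem of [5] states that their observer recovers $q\in H^2\cap H^1_0$ when $\Omega=(0,1)$, $\Gamma=\{0\}$, $T\ge2$ and $\lambda(t)=\cos(\omega t)$ with $\omega$ **known**. The long version [6] extends this to higher dimensions under the geometric control condition, for $T$ larger than the observability time.

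Here we remove the knowledge of $\omega$, and then that of $\lambda$ altogether. Throughout, $q\in H^1_0(\Omega)\setminus\{0\}$ and $\lambda$ is a *profile*, meaning that $\lambda\in H^1(0,T)$ and $\lambda(0)=1$. This is the usual assumption $\lambda(0)\ne0$ of [7], with the constant factor between $\lambda$ and $q$ fixed.

The obstruction to recovery turns out to be a nonradiating source in the sense of [14]. We call $q$ *silent at* $\zeta\in\mathbb C$ if
$$
q=(\zeta-\Delta)\varphi\quad\text{for some complex-valued }\varphi\in H^2\cap H^1_0\text{ with }B\varphi=0 .
$$
We call $q$ *radiating* if it is silent at no $\zeta\in\mathbb C$.

Two times are involved. The first is $T_*=\sup_{x\in\Omega}\operatorname{dist}_\Omega(x,\Gamma)$, with distances measured inside $\Omega$. The second is any $T_0$ for which there is $C$ such that
$$
\|\nabla\psi(0)\|_{L^2}^2+\|\psi_t(0)\|_{L^2}^2\le C\int_0^{T_0}|B\psi(t)|_U^2\,dt \tag{2}
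$$
for all *free waves*, that is, solutions $\psi\in C(H^1_0)\cap C^1(L^2)$ of $\psi_{tt}=\Delta\psi$. Such a $T_0$ exists under the geometric control condition [18].

**Claim 1.** *The adaptive back-and-forth observer of Section III has the following properties, for all positive gains.*

*(a) Let $\lambda(t)=\cos(\omega t)$ with $\omega\in\mathbb R$ unknown, and let $T>T_*$. The observer recovers $(q,\omega^2)$ from every initial guess if and only if $q$ is not silent at $-\omega^2$.*

*(b) Let $\lambda$ be an arbitrary unknown profile, and let (2) hold with $T_0<T$. The observer recovers $q$ from every initial guess if and only if $q$ is radiating. It then also recovers $\lambda$ on the whole interval on which $\lambda$ influences $y$.*

*In both cases, when the condition fails, $y$ does not determine $q$.*

**Remark 1.** In the setting of [5], statement (a) holds for every $T\ge1$, and its condition reads
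$$
\int_0^1q(x)\,\frac{\sin(\omega(1-x))}{\omega}\,dx\ne0, \tag{3}
$$
where the quotient means $1-x$ if $\omega=0$. Statement (b) needs no more time than [6] uses for a known profile. For compactly supported $q$ and connected $\partial\Omega$, we also prove (b) for arbitrarily small $\Gamma$ and explicit large $T$.

Yamamoto's theory [7] and the recent observers of [9], [10] take the time factor of the source as known. Aalto [8] combines back-and-forth observers with Gauss–Newton steps, and for bilinear problems obtains an attractive fixed point. Uniqueness of both factors is studied in [11] under additional information on the time factor. The closest analogue of (b) that we know is the condition of no common zeros in the blind identification of finite discrete channels [12]. We are not aware of an earlier necessary and sufficient condition in finite time for (1) with an arbitrary unknown profile.

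The map $(q,\lambda)\mapsto y$ is bilinear. Once $y$ is given, however, the problem is linear in $q$ and the convolution inverse of $\lambda$. Such parametrizations and the associated Lyapunov adaptation laws are standard in adaptive control [13]. We identify the limit of the iteration through the self-adjointness of a round trip, as in [3]. The main work is to decide when this limit is the true source. For that we show that any ambiguity produces a mean-periodic function of time, and we remove its frequencies one at a time. This idea comes from Schwartz [15] and from work on the Pompeiu problem [16], [17].

Section II gives the linear reformulation. Section III constructs the observer and proves Claim 1. Section IV shows that radiating sources are generic, apart from the string observed at one end, and that the time threshold in (b) cannot be lowered in general.

## II. AN EQUIVALENT ESTIMATION PROBLEM

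Functions are real-valued unless stated otherwise. We write $(f*g)(t)=\int_0^tf(t-\sigma)g(\sigma)\,d\sigma$, with unit $\delta$. Two classical facts will be used.

**Hidden regularity** [19]. For finite-energy Dirichlet solutions of $\psi_{tt}-\Delta\psi=F$, the map $(\psi(0),\psi_t(0),F)\mapsto B\psi$ is bounded from $H^1_0\times L^2\times L^1(0,T;L^2)$ to $L^2(0,T;U)$.

**Unique continuation** (Holmgren–John, see [20]). Let $\mathcal O\subset\Omega$ be a smooth connected domain with $\Gamma\subset\partial\mathcal O$. A finite-energy solution of $\psi_{tt}=\Delta\psi$ in $(-\tau,\tau)\times\mathcal O$ with zero Cauchy data on $(-\tau,\tau)\times\Gamma$ vanishes where $|t|+\operatorname{dist}_{\mathcal O}(x,\Gamma)<\tau$.

In particular, a free wave with $B\psi=0$ on $(-\tau,\tau)$, $\tau>T_*$, is zero. Hence no Dirichlet eigenfunction satisfies $B\varphi=0$.

For $p\in H^1_0$, let $w_p$ be the free wave with initial data $(p,0)$, and put $\mathcal Cp=Bw_p\in L^2(0,T;U)$.

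**Proposition 1.** *The relation*
$$
(\delta+k)*(\delta+\lambda')=\delta \tag{4}
$$
*defines a homeomorphism $\lambda\mapsto k$ from the set of profiles onto $L^2(0,T)$, which commutes with restriction to intervals $(0,T')$.*

*The output of (1) satisfies $y\in H^2(0,T;U)$ and $y(0)=\dot y(0)=0$. A pair $(q_1,\lambda_1)$, with $q_1\in H^1_0$ and $\lambda_1$ a profile with kernel $k_1$, produces this output if and only if*
$$
\mathcal Cq_1=\ddot y+k_1*\ddot y. \tag{5}
$$

*Proof.* If $f\in L^2(0,T)$, then $\|e^{-at}f\|_{L^1}<1$ for large $a$. A Neumann series therefore inverts $\delta+f$ in the Banach algebra $\mathbb R\delta\oplus L^2(0,T)$. Inversion is continuous and commutes with restriction, which gives the first assertion.

By Duhamel's formula, the solution for $(q_1,\lambda_1)$ is $1*\lambda_1*w_{q_1}$. Its output $y_1=1*\lambda_1*\mathcal Cq_1$ satisfies $y_1(0)=\dot y_1(0)=0$ and $\ddot y_1=(\delta+\lambda_1')*\mathcal Cq_1$. Convolving with $\delta+k_1$ shows that $y_1=y$ is equivalent to (5). ∎

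For $\lambda(t)=\cos(\omega t)$ one finds $k(t)=\omega^2t$ and $k*\ddot y=\omega^2y$. Then (5) is the cascade of a wave and an oscillator used in [5].

We describe what is known about $\lambda$ by a closed affine subspace $K\subset L^2(0,T)$ containing $k$, with direction $K_0$. The relevant choices are:

- $K=\{k\}$ for a known profile;
- $K=\{t\mapsto\theta t:\theta\in\mathbb R\}$ for an unknown frequency;
- $K=L^2(0,T)$ for an unknown profile.

By Proposition 1, the pairs in $H^1_0\times K$ which fit the data form the closed affine space $(q,k)+\mathcal N$, where
$$
\mathcal N=\{(p,\kappa)\in H^1_0\times K_0:\ \mathcal Cp=\kappa*\ddot y\}. \tag{6}
$$

## III. OBSERVER DESIGN

Define $R(t):L^2(0,T)\to U$ by $R(t)\kappa=(\kappa*\ddot y)(t)$. This operator is bounded, and it is norm-continuous in $t$ because translations are continuous in $L^2$. Let $P_0$ be the orthogonal projection onto $K_0$. Fix gains $\gamma_0,\gamma_1,\gamma_2,\gamma_3>0$.

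We write both sweeps in the physical time $t\in[0,T]$, with $\varepsilon=1$ for the forward sweep and $\varepsilon=-1$ for the backward one:
$$
\begin{cases}
\hat W^1_t=\hat W^2,\qquad \hat W^2_t=\Delta\hat W^1&\text{in }\Omega,\\
\hat W^1=\gamma_1(\hat Z_1-y)+\gamma_1\gamma_2\hat Z_3&\text{on }\Gamma,\\
\hat W^1=0&\text{on }\partial\Omega\setminus\Gamma,
\end{cases}\tag{7}
$$
$$
\begin{cases}
\dot{\hat Z}_1=\hat Z_2-\varepsilon\gamma_2(\hat Z_1-y),\\
\dot{\hat Z}_2=B\hat W^1-R(t)\hat k-\gamma_0(\hat Z_1-y),\\
\dot{\hat Z}_3=\varepsilon(\hat Z_1-y),\\
\dot{\hat k}=\gamma_3P_0R(t)^*(\hat Z_2-\dot y).
\end{cases}\tag{8}
$$
Here $\hat Z_i(t)\in U$ and $\hat k(t)\in K$. Starting from any $(\hat q_0,\hat k_0)\in H^1_0\times K$, one iteration consists of three steps.

1. Solve with $\varepsilon=1$ from $0$ to $T$, starting from $\hat W^1=\hat q_n$, $\hat k=\hat k_n$ and all other components zero.
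2. From the state reached, solve with $\varepsilon=-1$ from $T$ down to $0$.
3. Let $\hat k_{n+1}=\hat k(0)$. Let $\hat q_{n+1}$ be $\hat W^1(0)$ minus the harmonic extension of its boundary values.

We denote by $\hat\lambda_n$ the profile associated with $\hat k_n$ by (4).

**Remark 2.** For a known frequency $\omega\neq0$ and $\gamma_0=\omega^2$, equations (7)–(8) are those of [5]. The additions are the equation for $\hat k$ and the reset between iterations.

For an unknown frequency, $\hat k(t)$ is the function $\sigma\mapsto\hat\theta(t)\sigma$, and $R(t)\hat k=\hat\theta y$. With $\gamma=3\gamma_3/T^3$, the adaptation law becomes
$$
\hat\theta=\hat Z_4-\tfrac\gamma2|y|_U^2,\qquad \dot{\hat Z}_4=\gamma\langle y,\hat Z_2\rangle_U .
$$
Thus one scalar equation is added, and no derivative of $y$ appears. For an unknown profile, the observer uses $\dot y$ and $\ddot y$.

### A. Well-posedness

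Put $E_1=\hat Z_1-y$ and $E_2=\hat Z_2-\dot y$. Since $\frac d{dt}(E_1+\gamma_2\hat Z_3)=E_2$, the condition on $\Gamma$ in (7) is the time integral of $\hat W^2=\gamma_1E_2$. We may therefore drop $\hat Z_3$.

Let $H=(H^1(\Omega)/\mathbb R)\times L^2(\Omega)\times U\times U$, with elements $X=(W^1,W^2,E_1,E_2)$. Give $\mathbf H=H\times K_0$ the norm
$$
\|(X,\kappa)\|^2=\|\nabla W^1\|_{L^2}^2+\|W^2\|_{L^2}^2+\gamma_0\gamma_1|E_1|_U^2+\gamma_1|E_2|_U^2+\frac{\gamma_1}{\gamma_3}\|\kappa\|_{L^2}^2 .
$$
Let $D$ map the second and fourth components to the first and third by $D(v,z)=(v,z)$. Its domain is
$$
\{(v,z)\in H^1(\Omega)\times U:\ v=\gamma_1z\text{ on }\Gamma,\ v=0\text{ on }\partial\Omega\setminus\Gamma\}.
$$
The trace theorem shows that $D$ is closed. Its domain is dense, since it contains $C_c^\infty(\Omega)\times\{0\}$ and a pair $(v,z)$ for each $z\in C_c^\infty(\Gamma)$. Hence the operator $A$ on $H$ with off-diagonal blocks $D$ and $-D^*$ is skew-adjoint. For $W^1\in H^2$, Green's formula gives
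$$
-D^*(W^1,E_1)=(\Delta W^1,\ BW^1-\gamma_0E_1).
$$

Let $\Pi$ be the orthogonal projection onto the component $E_1$, and put $\iota z=(0,0,0,z)$. The observer reads
$$
\dot{\hat X}=(A-\varepsilon\gamma_2\Pi)\hat X-\iota\big(\ddot y+R(t)\hat k\big),\qquad
\dot{\hat k}=\gamma_3P_0R(t)^*E_2, \tag{9}
$$
and its solutions are understood in the mild sense.

For $p\in H^1_0$, the function $X_p=(w_p,\partial_tw_p,0,0)$ is a mild solution of
$$
\dot X_p=AX_p-\iota\,\mathcal Cp. \tag{10}
$$
This is a direct computation for $p\in H^2\cap H^1_0$, and it extends by density and hidden regularity. By (5) and (10), $(X_q,k)$ solves (9) for both signs of $\varepsilon$. So the error $(X,\kappa)=(\hat X-X_q,\hat k-k)$ satisfies
$$
\dot X=(A-\varepsilon\gamma_2\Pi)X-\iota R(t)\kappa,\qquad \dot\kappa=\gamma_3P_0R(t)^*E_2. \tag{11}
$$

**Proposition 2.** *For either sign of $\varepsilon$, systems (9) and (11) have a unique continuous mild solution with any prescribed state at $0$ or at $T$. Let $S$ be the operator on $\mathbf H$ which solves (11) from $0$ to $T$ with $\varepsilon=1$. Then*
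$$
\|\xi\|^2-\|S\xi\|^2=2\gamma_0\gamma_1\gamma_2\int_0^T|E_1(t)|_U^2\,dt, \tag{12}
$$
*and the operator which solves (11) from $T$ to $0$ with $\varepsilon=-1$ is $S^*$.*

*Proof.* The operator
$$
Q(t)(X,\kappa)=\big(-\iota R(t)\kappa,\ \gamma_3P_0R(t)^*E_2\big)
$$
is bounded and continuous in $t$. It is skew-adjoint by the choice of the norm.

Conjugate (11) by the unitary group generated by $A\oplus0$. We obtain an ordinary differential equation
$$
\dot\xi=\big(\tilde Q(t)-\varepsilon\gamma_2\tilde\Pi(t)\big)\xi
$$
with bounded, strongly continuous coefficients, where $\tilde Q$ is skew-adjoint and $\tilde\Pi$ is an orthogonal projection. It is uniquely solvable in both directions of time. The same holds for (9), which differs by a forcing term in $L^2(0,T;\mathbf H)$.

Differentiating $\|\xi\|^2$ gives (12). The inner product of a solution with $\varepsilon=1$ and a solution with $\varepsilon=-1$ has zero derivative, which gives the last assertion. ∎

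### B. Asymptotic analysis

Identify $H^1_0\times K_0$ with the closed subspace $\mathbf H_0=\{(p,0,0,0,\kappa)\}$ of $\mathbf H$. Let $P_{\mathcal N}$ be its orthogonal projection onto $\mathcal N$. Claim 1 follows from the next three theorems.

**Theorem 1 (global convergence).** *For every $T>0$, every $K$ as above and every initial guess,*
$$
(\hat q_n,\hat k_n)\longrightarrow(q,k)+P_{\mathcal N}(\hat q_0-q,\hat k_0-k)\quad\text{in }H^1_0(\Omega)\times L^2(0,T).
$$
*Thus the limit is the pair closest to the initial guess among those in $H^1_0\times K$ that produce $y$.*

**Theorem 2 (unknown frequency).** *Let $\lambda(t)=\cos(\omega t)$ and $K=\{t\mapsto\theta t\}$, and write $\hat k_n(t)=\hat\theta_nt$. Assume that $T>T_*$, or that $\Omega=(0,1)$, $\Gamma=\{0\}$ and $T\ge1$.*

*If $q$ is not silent at $-\omega^2$, then for every initial guess*
$$
\hat q_n\to q\ \text{ in }H^1_0(\Omega),\qquad\hat\theta_n\to\omega^2 .
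$$
*If $q$ is silent at $-\omega^2$, then for every real $\omega_1$ with $\omega_1^2\ne\omega^2$ there is $q_1\ne q$ in $H^1_0$ such that $q_1\cos(\omega_1t)$ produces the same output.*

**Theorem 3 (unknown profile).** *Let $K=L^2(0,T)$, and assume one of the following.*

- *(H1) Inequality (2) holds for some $T_0<T$.*
- *(H2) The dimension is at least $2$, $\partial\Omega$ is connected, $q$ has compact support in $\Omega$, and $T>\ell+2r$. Here $\ell=\sup_{x\in\partial\Omega}\operatorname{dist}_{\partial\Omega}(x,\Gamma)$, and $r$ is the radius of a ball containing $\Omega$.*

*Then the following are equivalent:*

*(i) $q$ is radiating;*

*(ii) every pair $(q_1,\lambda_1)$ producing $y$, with $q_1\in H^1_0$ and $\lambda_1$ a profile, has $q_1=q$;*

*(iii) $\hat q_n\to q$ in $H^1_0(\Omega)$ for every initial guess.*

*When they hold, $\rho=\inf\operatorname{supp}y$ is less than $T$, and $\hat\lambda_n\to\lambda$ in $H^1(0,T-\rho)$. The values of $\lambda$ on $(T-\rho,T)$ have no influence on $y$.*

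*Proof of Theorem 1.* On errors, the reset acts as the orthogonal projection $P$ of $\mathbf H$ onto $\mathbf H_0$. By Proposition 2, the errors $\xi_n=(\hat q_n-q,\hat k_n-k)$ satisfy
$$
\xi_{n+1}=M\xi_n,\qquad M=PS^*S|_{\mathbf H_0}.
$$
The operator $M$ is self-adjoint and $0\le M\le I$. By the spectral theorem, $M^n$ converges strongly to the orthogonal projection onto $\ker(I-M)$. By (12), this kernel consists of the $(p,\kappa)\in\mathbf H_0$ whose forward solution has $E_1\equiv0$. We show that it equals $\mathcal N$.

If $(p,\kappa)\in\mathcal N$, then by (10) the forward solution is $(X_p,\kappa)$, so $E_1\equiv0$.

Conversely, suppose $E_1\equiv0$. Since $\dot E_1=E_2-\gamma_2E_1$, we have $E_2\equiv0$, and so $\kappa$ is constant in time. Put $e=\mathcal Cp-\kappa*\ddot y$. By (10) and (11), $Y=X-X_p$ solves
$$
\dot Y=AY+\iota e,\qquad Y(0)=0,
$$
and its fourth component vanishes. As $A$ is skew-adjoint,
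$$
\|Y(t)\|^2=2\int_0^t\langle\iota e,Y\rangle\,d\sigma=0 .
$$
Hence $Y=0$, and Duhamel's formula gives $e=0$. Thus $(p,\kappa)\in\mathcal N$. ∎

*Proof of Theorem 2.* Here $\mathcal N$ consists of the pairs $(p,\vartheta t)$ with $\mathcal Cp=\vartheta y$.

Suppose that $T>T_*$ and that $q$ is not silent at $-\omega^2$. Take such a pair, and extend $\psi=\vartheta u-w_p$ evenly in time. Since $\psi_t(0)=0$, it is a finite-energy solution on $(-T,T)$ of
$$
\psi_{tt}-\Delta\psi=\vartheta q\cos(\omega t),\qquad B\psi=0 .
$$
For $0<h<T-T_*$, the function
$$
\psi(t+h)+\psi(t-h)-2\cos(\omega h)\psi(t)
$$
is a free wave with zero output for $|t|<T-h$. It vanishes by unique continuation. At $t=0$ this gives $\psi(h)=-\cos(\omega h)p$.

Substituting into the equation yields $\vartheta q=(\omega^2+\Delta)p$. Hence $p\in H^2\cap H^1_0$, and $Bp=0$. Since $q$ is not silent at $-\omega^2$, we must have $\vartheta=0$. Then $\psi$ is itself a free wave with zero output, so $p=0$. Thus $\mathcal N=\{0\}$ and Theorem 1 applies.

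For $\Omega=(0,1)$ and $\Gamma=\{0\}$ we have $T_*=1$, and only $T=1$ remains. Solving $\varphi''+\omega^2\varphi=-q$ with $\varphi(0)=\varphi'(0)=0$ and evaluating at $1$ shows that $q$ is silent at $-\omega^2$ exactly when (3) fails. On $(0,1)$, d'Alembert's formula gives $\mathcal Cp=p'$. Therefore $y=\omega^{-1}\sin(\omega\,\cdot)*q'$, and $\int_0^1y$ is the integral in (3). If $p'=\vartheta y$ with $p\in H^1_0$, then $\vartheta\int_0^1y=0$. Under (3) this forces $\vartheta=0$ and $p=0$.

Finally, suppose $q=(-\omega^2-\Delta)\varphi$ with $\varphi\in H^2\cap H^1_0$ and $B\varphi=0$. We may take $\varphi$ real, and $\varphi\ne0$. Put
$$
q_1=(-\omega_1^2-\Delta)\varphi=q+(\omega^2-\omega_1^2)\varphi\in H^1_0 .
$$
The solution with source $q_1\cos(\omega_1t)$ is $\cos(\omega_1t)\varphi-w_\varphi$. Its output $-\mathcal C\varphi$ does not depend on $\omega_1$. ∎

The proof of Theorem 3 uses a local form of the uniqueness theorem for mean-periodic functions. The result goes back to Schwartz [15] and Leont'ev, and we include a proof of the version we need. For a compactly supported complex-valued $b\in L^2(\mathbb R)$ and $s\in\mathbb C$, put
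$$
\mathcal Lb(s)=\int e^{s\sigma}b(\sigma)\,d\sigma,\qquad
J_sb(\sigma)=\int_{-\infty}^\sigma e^{-s(\sigma-\tau)}b(\tau)\,d\tau .
$$
If $b$ is supported in $[\alpha,\beta]$ and $\mathcal Lb(s)=0$, then $c=J_sb$ belongs to $H^1(\mathbb R)$, is supported in $[\alpha,\beta]$, and satisfies
$$
c'+sc=b,\qquad \mathcal Lc(z)=\frac{\mathcal Lb(z)}{s-z}. \tag{13}
$$

**Lemma 1.** *Let $b\ne0$, and let $[\alpha,\beta]$ be the convex hull of its support. Suppose that $f\in L^2(\alpha,\beta)$ satisfies $\int_\alpha^\beta f\,J_s^jb=0$ whenever $j\ge1$ and $s$ is a zero of $\mathcal Lb$ of order at least $j$. Then $f=0$.*

*Proof.* We use the following facts [21, Chapter 6]. A function is of bounded type in the half-plane $\pm\operatorname{Re}s>0$ if it is a quotient of bounded holomorphic functions there. Its mean type, $\limsup_{x\to+\infty}x^{-1}\log|G(\pm x)|$, is additive under products. By Krein's theorem, an entire function of bounded type in both half-planes has exponential type equal to the larger of its two mean types.

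Extend $f$ by zero. Put $l=\beta-\alpha$ and $g(\eta)=\int f(\tau+\eta)b(\tau)\,d\tau$, which is continuous and supported in $[-l,l]$. Define
$$
F_+(s)=\int_0^le^{-s\eta}g(\eta)\,d\eta,\qquad F_-(s)=\int_{-l}^0e^{-s\eta}g(\eta)\,d\eta .
$$
Fubini's theorem gives
$$
F_+(s)+F_-(s)=\mathcal Lf(-s)\,\mathcal Lb(s),\qquad
F_+^{(j-1)}(s)=(-1)^{j-1}(j-1)!\int f\,J_s^jb .
$$
By hypothesis $F_+/\mathcal Lb$ is entire, and hence so is $F_-/\mathcal Lb$. With $G_+=e^{\beta s}F_+/\mathcal Lb$ and $G_-=e^{\alpha s}F_-/\mathcal Lb$, we have
$$
\mathcal Lf(-s)=e^{-\beta s}G_+(s)+e^{-\alpha s}G_-(s). \tag{14}
$$

For $\operatorname{Re}s>0$, the functions $G_+$ and $G_-$ are the quotients of $F_+$ and $e^{-ls}F_-$ by $e^{-\beta s}\mathcal Lb$. For $\operatorname{Re}s<0$, they are the quotients of $e^{ls}F_+$ and $F_-$ by $e^{-\alpha s}\mathcal Lb$. All these numerators and denominators are bounded in their half-planes. The denominators have mean type zero by the Paley–Wiener theorem, because $\alpha,\beta\in\operatorname{supp}b$. By Krein's theorem, $G_+$ and $G_-$ have exponential type zero.

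Apply the Borel transform $\sum a_ns^n/n!\mapsto\sum a_nz^{-n-1}$ to (14). The transform of a function of type zero is holomorphic on $\mathbb C\setminus\{0\}$. So the right side gives a function holomorphic on $\mathbb C\setminus\{-\alpha,-\beta\}$. The left side gives the Cauchy integral
$$
\int_\alpha^\beta\frac{f(\sigma)}{z+\sigma}\,d\sigma .
$$
This integral therefore has no jump across $(-\beta,-\alpha)$. Plemelj's formula gives $f=0$ almost everywhere. ∎

*Proof of Theorem 3.* By (6), statement (ii) says that $p=0$ for every $(p,\kappa)\in\mathcal N$. By Theorem 1 this is equivalent to (iii).

We have $\kappa*\ddot y=m*\mathcal Cq$, where $m=(\delta+\lambda')*\kappa$ ranges over all of $L^2(0,T)$. Given $p\in H^1_0$ and $m\in L^2(0,T)$, let $v$ be the Dirichlet solution of
$$
v_{tt}-\Delta v=-m(t)q,\qquad v(0)=0,\qquad v_t(0)=p. \tag{15}
$$
Since $p,q\in H^1_0$, it belongs to $C(H^2\cap H^1_0)\cap C^1(H^1_0)$. Moreover $v=1*(w_p-m*w_q)$, so $Bv=1*(\mathcal Cp-m*\mathcal Cq)$. Thus (ii) is equivalent to the implication
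$$
Bv=0\text{ on }(0,T)\quad\Longrightarrow\quad p=0, \tag{16}
$$
for all $p$ and $m$.

Suppose that $q$ is silent at $s^2$, with $q=(s^2-\Delta)\varphi$ and $B\varphi=0$. Then $v=s^{-1}\sinh(st)\varphi$ solves (15) with $p=\varphi\ne0$ and $m=-s^{-1}\sinh(st)$, where $s^{-1}\sinh(st)$ means $t$ if $s=0$. Its real or its imaginary part contradicts (16). Hence (ii) implies (i).

Now let $q$ be radiating and $Bv=0$. Extend $v$ and $m$ oddly in time. As $v(0)=0$, the extension has the same regularity, and
$$
v_{tt}-\Delta v=-mq,\qquad Bv=0\qquad\text{on }(-T,T). \tag{17}
$$
For complex-valued $b\in L^2(0,T)$, extended by zero, and for $t\in[-T,0]$, put
$$
v_b(t)=\int_0^Tb(\sigma)v(t+\sigma)\,d\sigma,\qquad m_b(t)=\int_0^Tb(\sigma)m(t+\sigma)\,d\sigma .
$$
Then
$$
(\partial_t^2-\Delta)v_b=-m_bq,\qquad Bv_b=0\qquad\text{on }(-T,0). \tag{18}
$$
Let $\mathcal I$ be the set of $b$ with $m_b=0$ on $[-T,0]$. In Steps 1–3 we assume (H1). By (18) and (2),
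$$
b\in\mathcal I\quad\Longrightarrow\quad v_b=0\text{ on }[-T,0]. \tag{19}
$$

*Step 1: $\mathcal I$ contains a nonzero function.* Let $\mathcal M$ be the space of $\mu\in L^2(0,T)$ for which some finite-energy Dirichlet solution of $\psi_{tt}-\Delta\psi=\mu q$ has $B\psi=0$ on $(0,T)$. Equivalently, the solution starting from rest has the same output as some free wave. By (2) and hidden regularity, the outputs of free waves form a closed subspace of $L^2(0,T;U)$. So $\mathcal M$ is closed, being the preimage of that subspace under a bounded operator.

The constant $1$ is not in $\mathcal M$. Otherwise, let $\psi$ be a corresponding solution. For $0<h<T-T_0$, the free wave $\psi(\cdot+h)-\psi$ has zero output on $(0,T-h)$, so it vanishes. Then $\psi$ is independent of time, with $-\Delta\psi=q$ and $B\psi=0$. This makes $q$ silent at $0$, a contradiction.

There is therefore a nonzero $b$ orthogonal to $\mathcal M$. By (17), $m(t+\cdot)\in\mathcal M$ for all $t\in[-T,0]$. Hence $b\in\mathcal I$.

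*Step 2: if $b\in\mathcal I$ and $\mathcal Lb(s)=0$, then $J_sb\in\mathcal I$.* Put $c=J_sb\in H^1_0(0,T)$. By (13) and (19),
$$
\partial_tv_c=-v_{c'}=sv_c-v_b=sv_c,\qquad m_c'=-m_{c'}=sm_c-m_b=sm_c .
$$
Thus $v_c=e^{st}\varphi$ and $m_c=ae^{st}$, with $\varphi\in H^2\cap H^1_0$ and $a\in\mathbb C$. Equation (18) gives
$$
(s^2-\Delta)\varphi=-aq,\qquad B\varphi=0 .
$$
Since $q$ is not silent at $s^2$, we get $a=0$. That is, $c\in\mathcal I$.

*Step 3: $p=0$.* Take $b$ from Step 1, and let $[\alpha,\beta]\subset[0,T]$ be the convex hull of its support. Let $s$ be a zero of $\mathcal Lb$ of order at least $j$. By (13), Step 2 and induction, $J_s^jb$ belongs to $\mathcal I$ and is supported in $[\alpha,\beta]$.

By (19), Lemma 1 applies to $f(\sigma)=\int_\Omega v(t+\sigma)\chi\,dx$ for every $t\in[-T,0]$ and $\chi\in L^2(\Omega)$. Therefore $v=0$ on $[\alpha-T,\beta]$. Since $0\le\alpha<\beta\le T$, this interval is a neighbourhood of $0$. Hence $p=v_t(0)=0$, which proves (16) under (H1).

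*Step 4: the case (H2).* Let $\mathcal O=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<h\}$. Choose $h$ so small that $\mathcal O$ is a smooth connected collar disjoint from $\operatorname{supp}q$, and that $T'=T-\ell-h>2r$. In $\mathcal O$ we have $v_{tt}=\Delta v$ and $\operatorname{dist}_{\mathcal O}(x,\Gamma)\le\ell+h$. By unique continuation, $v=0$ in $\mathcal O$ for $|t|\le T'$.

Thus (17) holds with $(\Gamma,T)$ replaced by $(\partial\Omega,T')$. For observation on all of $\partial\Omega$, inequality (2) holds for every $T_0>2r$ by the multiplier method [19]. A source which is radiating for $\Gamma$ is radiating for $\partial\Omega$. Steps 1–3 therefore apply and give $p=0$.

*Step 5: the profile.* Assume (i)–(iii). If $y$ were zero, the source $0$ would produce it, contrary to (ii). So $\rho<T$.

Every element of $\mathcal N$ has the form $(0,\kappa)$ with $\kappa*\ddot y=0$ on $(0,T)$. By Titchmarsh's theorem, if the convolution of two scalar integrable functions vanishes on $(0,T)$, they vanish on initial intervals whose lengths add up to at least $T$. For each small $h>0$ there is $z\in U$ such that $\langle\ddot y,z\rangle_U$ does not vanish almost everywhere on $(0,\rho+h)$. Hence $\kappa=0$ on $(0,T-\rho)$.

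Theorem 1 now gives $\hat k_n\to k$ in $L^2(0,T-\rho)$, and Proposition 1 gives $\hat\lambda_n\to\lambda$ in $H^1(0,T-\rho)$. Finally, (5) shows that $\mathcal Cq=0$ on $(0,\rho)$. So $y=1*\lambda*\mathcal Cq$ involves $\lambda$ only on $(0,T-\rho)$. ∎

**Remark 3.** No rate of convergence is claimed, but the iteration tolerates small errors in the data. Replace $y$ by $y+\eta$, where $\eta\in H^2(0,T;U)$ and $\eta(0)=\dot\eta(0)=0$. The difference between the perturbed and exact observers solves (11), with $R$ built from $y+\eta$, up to a forcing term. Since the exact observer is bounded uniformly in $n$, this term has norm at most $C\|\ddot\eta\|_{L^2}$ in $L^1(0,T;\mathbf H)$. Sweeps and resets are contractions, so the $n$-th estimates differ by at most $Cn\|\ddot\eta\|_{L^2}$. The convergence statements above therefore persist when $n\to\infty$ and $n\|\ddot\eta\|_{L^2}\to0$.

## IV. EXAMPLES AND SHARPNESS

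Consider first the source $q=x-x^2$ simulated in [5]. The integral in (3) equals
$$
\frac{2-2\cos\omega-\omega\sin\omega}{\omega^4},
$$
with value $1/12$ at $\omega=0$. It does not vanish for $|\omega|<2\pi$. For all these frequencies, Theorem 2 recovers both $q$ and $\omega^2$ from $y$ on $(0,1)$.

We next determine how common the condition of Theorem 3 is.

**Proposition 3.** *If $d\ge2$, or if $\Omega=(0,1)$ and $\Gamma=\{0,1\}$, the radiating sources form a dense $G_\delta$ subset of $H^1_0(\Omega)$. If $\Omega=(0,1)$ and $\Gamma=\{0\}$, no source is radiating.*

*Proof.* Let $\Sigma_\zeta\subset H^1_0$ be the real subspace of sources silent at $\zeta$. For $\zeta$ in a compact set,
$$
\|\varphi\|_{H^2}\le C\|(\zeta-\Delta)\varphi\|_{L^2}\qquad\text{for all }\varphi\in H^2\cap H^1_0\text{ with }B\varphi=0 .
$$
Otherwise, elliptic regularity and Rellich's theorem would produce an eigenfunction with $B\varphi=0$. By weak compactness, the union of the $\Sigma_\zeta$ over a compact set of $\zeta$ is closed. So the radiating sources form a $G_\delta$ set.

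For $\zeta$ outside the spectrum of $\Delta$, put $\mathcal T_\zeta=B(\zeta-\Delta)^{-1}$. Then $q\in\Sigma_\zeta$ if and only if $\mathcal T_\zeta q=0$. Each $\Sigma_\zeta$ is a proper subspace. Indeed, if $\zeta$ is an eigenvalue, $\Sigma_\zeta$ is orthogonal in $L^2$ to its eigenspace. If not, $\Sigma_\zeta$ contains no eigenfunction.

Fix $q\ne0$. The meromorphic function $\zeta\mapsto\mathcal T_\zeta q$ has a nonzero residue, since its residues are the images under $B$ of the eigenprojections of $q$. So $q$ is silent at only countably many points.

Choose $\zeta_0>0$ with $\mathcal T_{\zeta_0}q\ne0$. The range of $\mathcal T_{\zeta_0}$ is dense in $U$ by the trace theorem, and $\dim U\ge2$. Hence $\{q_1:\mathcal T_{\zeta_0}q_1\in\mathbb R\,\mathcal T_{\zeta_0}q\}$ is a proper closed subspace of $H^1_0$. By Baire's theorem, there is $q_1$ outside this subspace and outside every $\Sigma_\zeta$ that contains $q$.

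By analyticity, $\mathcal T_\zeta q$ and $\mathcal T_\zeta q_1$ are linearly independent for all $\zeta$ outside a countable set, in which we include the eigenvalues. Outside this set, $\Sigma_\zeta$ contains no point of the line $q+\mathbb Rq_1$. For $\zeta$ in the set, $\Sigma_\zeta$ contains at most one such point, since it does not contain both $q$ and $q_1$. Thus all but countably many points of the line are radiating, which proves density.

For the string observed at one end, $q$ is silent at $\zeta$ exactly when
$$
\int_0^1q(x)\,\frac{\sinh(\sqrt\zeta\,(1-x))}{\sqrt\zeta}\,dx=0 .
$$
The left side is entire in $\zeta$, has order at most $1/2$, and tends to $0$ as $\zeta\to-\infty$. By Hadamard's theorem, a zero-free entire function of order less than $1$ is a nonzero constant. So this function has a zero. ∎

Thus one sensor on a string determines $q$ and an unknown frequency under (3), but never determines $q$ when the profile is arbitrary. Sensors at both ends do so for generic $q$ and $T>1$.

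The threshold $T_*$ in Theorem 2 cannot be lowered, even for a known frequency. If $T<T_*$, finite propagation speed gives $\mathcal Cp=0$ for every $p$ supported in $\{\operatorname{dist}_\Omega(x,\Gamma)>T\}$. The last proposition shows that the threshold $T_0$ in (H1) cannot be lowered in general either.

**Proposition 4.** *Let $\Omega=(0,1)$ and $\Gamma=\{0,1\}$, so that (2) holds with $T_0=1$. Let $q(x)=e^x\sin(\pi x)$, and let $\lambda$ be any profile. Then statement (ii) of Theorem 3 holds for every $T>1$ and fails for every $T<1$.*

*Proof.* Inequality (2) with $T_0=1$ follows from d'Alembert's formula. If $q$ were silent at $s^2$, integration by parts would give $\int_0^1qe^{sx}dx=\int_0^1qe^{-sx}dx=0$. But
$$
\int_0^1q(x)e^{sx}\,dx=\frac{\pi(1+e^{s+1})}{(s+1)^2+\pi^2}
$$
vanishes only on the line $\operatorname{Re}s=-1$. So $q$ is radiating, and Theorem 3 applies for $T>1$.

For the failure it suffices to treat $1/2<T<1$. On $(0,T)$ we have $\mathcal Cp(t)=(p'(t),-p'(1-t))$. For $m\in L^2(0,T)$, put
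$$
f_0=m*q',\qquad f_1=m*q'(1-\cdot).
$$
There is $p\in H^1_0$ with $\mathcal Cp=m*\mathcal Cq$ provided that $f_0(x)$ and $f_1(1-x)$ agree on $I=(1-T,T)$, and that the function on $(0,1)$ obtained by gluing them has mean zero. On $I$,
$$
\frac d{dx}\big(f_0(x)-f_1(1-x)\big)=q'(0)m(x)+q'(1)m(1-x)+(\mathcal Km)(x), \tag{20}
$$
where $\mathcal K:L^2(0,T)\to L^2(I)$ has a bounded kernel and is therefore compact.

Since $|q'(0)|\ne|q'(1)|$, the first two terms on the right define a surjection from $L^2(0,T)$ onto $L^2(I)$. Its null space $L^2(0,1-T)$ has infinite dimension. Compact perturbations preserve semi-Fredholm operators and their index [22, Theorem IV.5.26], so the operator in (20) also has an infinite-dimensional null space.

Agreement at one point of $I$ and vanishing of the mean are two further linear conditions. Some $m\ne0$ therefore satisfies all the requirements. For this $m$,
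$$
f_0'=q'(0)m+m*q''\ne0,
$$
because $q'(0)\ne0$. Hence $p\ne0$, and (16) fails. ∎
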